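\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumitem,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\qed}{\hfill$\square$\medskip}

\title{The dimension-free query complexity of\\ excited state calculation from exact energies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational methods for excited states aim at a cost that depends on the size of the ansatz and not on the dimension of the Hilbert space.
The convergence bound of Quantum EigenGame has this form, but it is factorial in the number $k$ of states and scales as $g^{-2k}$ in the eigengap $g$.
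We determine the best possible bound of this form for a black-box Hamiltonian $0\preceq M\preceq I$ accessed through exact expectation values.
Suppose that the top $k$ eigenstates have consecutive gaps at least $g$, lie in a known set of at most $e^H$ states, and have overlap at least $\gamma$ with given warm starts.
When $kg$ is below a constant, $\gamma\le1/\sqrt2$, $H\gtrsim\log\frac1{g\gamma}$, and the dimension exceeds a polynomial in these parameters, the worst-case number of queries needed to reach angular error $\pi/6$ is
\[
\Theta\big(H\log(2k)/(g\gamma^2)\big).
\]
The square-root acceleration of Lanczos is therefore lost, and $k$ states cost order $\log(2k)$ times as much as one.
The upper bound counts queries only and probes states outside the ansatz.
We also show that the parents cannot be left out of the ansatz.
If the second eigenstate is in the ansatz and the first is only within angle $O(\sqrt g)$ of it, then finding the second can take $2^{\Omega(q)}$ queries on $q$ qubits, even with constant gaps, constant overlaps and $H=O(q)$.
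\end{abstract}

\section{Introduction}

The Variational Quantum Eigensolver (VQE) \cite{peruzzo} searches a family of states, called the ansatz, for an extreme eigenstate of a Hamiltonian.
Its extensions to excited states, such as Variational Quantum Deflation \cite{higgott}, find several eigenstates in turn.
In these methods the classical optimizer learns about the Hamiltonian through expectation values, one number at a time.

With such access, a single matrix-vector product on $q$ qubits costs about $2^q$ evaluations.
Simulating the power method or Lanczos is out of the question.
The hope is that an ansatz which contains the target states, together with reasonable initial guesses, removes the dependence on the dimension.

\textbf{This paper's focus: dimension-free bounds.}
Quiroga, Han and Kyrillidis \cite{qhk} give this hope a quantitative form.
They adapt EigenGame \cite{gemp} to VQE, with one player for each eigenstate.
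Their Theorem~2 assumes an expressive ansatz, initial states within angle $\pi/4$ of the targets, and sufficient decrease.
It states that the top $k$ eigenstates are found to angle $\phi$ in a number of iterations proportional to
\begin{equation}\label{eq:source}
\Big[\frac{(k-1)!}{\phi}\prod_{j=1}^k\frac{16\lambda_1}{g_j}\Big]^2,
\end{equation}
where $g_j=\lambda_j-\lambda_{j+1}$.
The prefactor involves the number of ansatz parameters but not the dimension.

\textbf{Motivation and our contributions.}
One may ask whether the dependence on $k$ in \eqref{eq:source} is real, and whether momentum could reduce the dependence on the gap to the $g^{-1/2}$ of Lanczos.
One may also ask whether an excited state can be found without being able to represent its ``parents'', the eigenstates that precede it.
We answer these questions for black-box Hamiltonians and exact queries.
Below, $e^H$ bounds the size of the ansatz, $g$ bounds the gaps from below, and $\gamma$ bounds the overlaps of the warm starts from below.
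\begin{itemize}[leftmargin=*]
\item \textit{Lower bound}: In high dimension, for small $kg$, $\gamma\le1/\sqrt2$ and $H\gtrsim\log\frac1{g\gamma}$, there is an ansatz on which every randomized algorithm needs $\Omega(H\log(2k)/(g\gamma^2))$ queries to reach angle $\pi/6$. This holds even if a query may be any linear functional of the Hamiltonian (Theorem~\ref{thm:lower}).
\item \textit{Matching algorithm}: For every ansatz of size at most $e^H$ with $H\ge\log\frac3{g\gamma\phi}$, $O(H\log(2k)/(g\gamma^2))$ energy queries reach angle $\phi$ (Theorem~\ref{thm:upper}). The algorithm uses arbitrary probe states and unlimited classical computation.
\item \textit{Parents are needed}: For $k=2$, moving the parent out of the ansatz by an angle $O(\sqrt g)$ can raise the cost of finding the child from linear to exponential in the number of qubits (Theorem~\ref{thm:parent}).
\end{itemize}

\section{Background}

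\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.
For unit vectors, $\angle(u,v)=\arccos|u^\dagger v|$, so that $\|uu^\dagger-vv^\dagger\|=\sin\angle(u,v)$.
A $\delta$-net of a set $\mathcal V$ of unit vectors is a set $\mathcal N$ of unit vectors such that each $v\in\mathcal V$ has some $y\in\mathcal N$ with $\sin\angle(y,v)\le\delta$.
The positive part of a Hermitian matrix $N$ is $N_+$.
Logarithms are natural, and $c,C$ denote positive absolute constants.

\textbf{The excited state problem.}
Let $0\preceq M\preceq I$ be an unknown Hermitian $p\times p$ matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ and unit eigenvectors $v_1,\dots,v_p$.
On $q$ qubits, $p=2^q$.
As in \cite{qhk} we seek the top eigenstates; replacing $M$ by $I-M$ gives the lowest ones.
The algorithm is given $k<p$, numbers $g,\gamma,\phi\in(0,1]$, a set $\mathcal V$ of unit vectors, and unit vectors $u_1,\dots,u_k$.

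\begin{assumption}[Eigengaps]\label{A1}
$\lambda_i-\lambda_{i+1}\ge g$ for all $i\le k$. In particular, $kg\le1$.
\end{assumption}
\begin{assumption}[Warm starts]\label{A2}
$|u_i^\dagger v_i|\ge\gamma$ for all $i\le k$.
\end{assumption}
\begin{assumption}[Expressive ansatz]\label{A3}
$v_i\in\mathcal V$, up to a phase, for all $i\le k$.
\end{assumption}

The initialization in \cite{qhk} corresponds to $\gamma=1/\sqrt2$.
An algorithm \emph{solves the problem to angle $\phi$} if, for every $M$ satisfying these assumptions, with probability at least $2/3$ it returns unit vectors with $\angle(\hat v_i,v_i)\le\phi$ for all $i\le k$.

\textbf{Queries.}
An \emph{energy query} returns $\psi^\dagger M\psi$ for a chosen unit vector $\psi$.
A \emph{linear query} returns $\tr(AM)$ for a chosen Hermitian $A$.
Queries are adaptive, answers are exact, and we count the maximum number of queries.
Linear queries include energies, Pauli coefficients, and the real and imaginary parts of the cross terms $\langle\psi|M|\psi'\rangle$ measured by the interference circuit of \cite{qhk}.
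Our lower bounds allow linear queries, and our upper bound uses only energy queries.

\textbf{Earlier work.}
Without an ansatz, the usual cost is the inverse square root of the gap.
Simchowitz, El Alaoui and Recht \cite{ser} prove such a lower bound for PCA with matrix-vector products.
Meyer, Musco and Musco \cite{mmm} show that one Krylov sequence can serve several separated eigenvalues.
For scalar queries, Kacham and Woodruff \cite{kw} bound the number of adaptive rounds needed for low-rank recovery.
Dorn et al.\ \cite{dorn} prove that $\Omega(p\min\{p,\sqrt{\kappa}\})$ exact values are needed to minimize a quadratic of condition number $\kappa$.
These results place no restriction on the solution comparable to Assumption~\ref{A3}.

Dimension-free bounds are known under other structure.
Amsel et al.\ \cite{amsel} show that order $\log|\mathcal F|$ vector-matrix-vector queries are optimal for approximating a whole matrix from a finite family $\mathcal F$ in Frobenius norm.
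In our problem only $k$ eigenvectors are restricted, and the rest of $M$ may carry almost all of its Frobenius norm.
Zeroth-order hard thresholding \cite{vazelhes} treats sparse optimization, and \cite{hajlasz} treats eigenvalues of sparse matrices.
Error propagation in sequential deflation is analyzed in \cite{liao}.
Guided ground state problems with coherent access \cite{somma,chen} belong to a different oracle model.

Several of our tools are borrowed.
Hiding a signal in Gaussian noise, so that exact queries behave like noisy ones, is the method of \cite{pw,ser,kw}.
Dividing the sensing budget among subproblems follows Arias-Castro, Cand\`es and Davenport \cite{acd}.
Multiplicative weights with queries at a weighted median come from noisy binary search \cite{bz,eks}, and Gaussian sign measurements come from one-bit sensing \cite{pv}.
Restricting to the complement of converged vectors is the standard technique of locking \cite{saad}.
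To our knowledge, the bounds below are new.

\section{Limits of excited state calculation}

\textbf{What makes a Hamiltonian hard?}
Work in $\R e_0\oplus\R^n$, where $e_0$ is the warm start.
For a hidden unit vector $x\in\R^n$, let $P$ be the projector onto $x^\perp\cap\R^n$, and put
\[
\bar\gamma=\sqrt{1-\gamma^2},\qquad v=\gamma e_0+\bar\gamma x,\qquad \bar v=\bar\gamma e_0-\gamma x .
\]
Take a standard Gaussian vector $\xi\in\R^n$ and an independent symmetric $n\times n$ matrix $G$ that is standard Gaussian for the Frobenius inner product.
Our building block is
\begin{equation}\label{eq:block}
B=\alpha\,\bar v\bar v^\top+\frac{\beta}{\sqrt n}\big(\bar v\,\xi^\top P+P\xi\,\bar v^\top\big)+P\Big(4I+\frac G{\sqrt n}\Big)P .
\end{equation}
It satisfies $Bv=0$ exactly.
When $\alpha=3\beta^2$, its other eigenvalues are at least $\beta^2$ with high probability.
The residual $Be_0$ of the warm start has a component of size about $\beta^2\gamma$ along $x$.
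It also has a random component of size about $\beta$, which takes order $n$ queries to learn.
One query therefore reveals only about $\beta^2\gamma^2$ nats about $x$.
When $\alpha=0$, the component along $x$ vanishes and $v$ becomes the second eigenvector.

\textbf{An optimal algorithm.}
Algorithm~\ref{alg} uses two multiplicative-weights routines, which are specified in Appendix~\ref{app:routines}.
\textsc{Climb} keeps weights on a net $\mathcal N$ of the ansatz and turns a warm start into a state of nearly maximal energy.
\textsc{Refine} turns that state into an eigenvector.
It keeps weights on \emph{models}, which are joint guesses for all $k'$ eigenpairs still missing:
\begin{equation}\label{eq:model}
Y=\big((\mu_l,y_l)\big)_{l\le k'}\in\big((\delta\mathbb Z\cap[0,1])\times\mathcal N\big)^{k'},
\qquad F_Y=\sum_{l\le k'}(\mu_l-a)_+\,Qy_ly_l^\dagger Q .
\end{equation}
Here $a$ is an energy threshold and $Q$ projects away from the vectors already found.
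For a large absolute constant $C_0$ we set
\begin{equation}\label{eq:params}
K=\frac{C_0H}{g\gamma\phi},\qquad \delta=K^{-18},\qquad \tau=K^{-15},\qquad \Gamma_i=(k+1-i)g .
\end{equation}

\begin{algorithm}[ht]
\caption{Excited states from energy queries}\label{alg}
\begin{algorithmic}
\State \textbf{Input}: a $\delta$-net $\mathcal N$ of $\mathcal V$, warm starts $u_1,\dots,u_k$, and the parameters \eqref{eq:params}.
\State $s\gets0$, \ $i\gets1$, \ $k'\gets2k$
\While{$s<k$}
\If{$k-s\le k'/2$}
\State Start a phase: $k'\gets k-s$, $\Gamma\gets k'g/2$, and give every model weight $1$.
\EndIf
\State $Q\gets$ projector onto $\{x_1,\dots,x_s\}^\perp$; \ $N\gets QMQ$ restricted to the range of $Q$
\State $x_0\gets\textsc{Climb}(N,Qu_i,\{Qy:y\in\mathcal N\},\Gamma_i/8)$; \ $\rho\gets x_0^\dagger Mx_0$
\If{$i\le s$ and $\rho<z_{(i)}-\Gamma_i/4$, where $z_{(i)}$ is the $i$-th largest of $z_1,\dots,z_s$}
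\State $i\gets i+1$
\Else
\State $a\gets\rho-\Gamma/2$; delete the models with $x_0^\dagger F_Yx_0<\Gamma/4$.
\State Run rounds of \textsc{Refine} until one stops with a pair $(x,z)$.
\State $s\gets s+1$, \ $(x_s,z_s)\gets(x,z)$
\EndIf
\EndWhile
\State \textbf{Return} $x_1,\dots,x_k$ in decreasing order of $z_1,\dots,z_k$.
\end{algorithmic}
\end{algorithm}

\textbf{Theoretical guarantees.}
We begin with the lower bound and the upper bound that matches it.

\begin{theorem}[Lower bound for all players]\label{thm:lower}
There are absolute constants $c,C$ with the following property.
Let $k\ge1$, $0<g\le c/k$, $0<\gamma\le1/\sqrt2$, $H\ge C\log\frac1{g\gamma}$ and $p\ge(H/(g\gamma))^C$.
There are warm starts and a set $\mathcal V\subset\R^p$ with $|\mathcal V|\le e^H$ such that every randomized algorithm that solves the problem to angle $\pi/6$ makes at least
\[
c\,\frac{H\log(2k)}{g\gamma^2}\quad\text{linear queries.}
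\]
The proof is in Appendix~\ref{app:lower}.
\end{theorem}

\begin{theorem}[Upper bound for all players]\label{thm:upper}
Let $H\ge\log\frac3{g\gamma\phi}$, and suppose that $\mathcal V$ has a $\delta$-net of size at most $e^H$, with $\delta$ as in \eqref{eq:params}.
This holds in particular if $|\mathcal V|\le e^H$.
In every dimension, Algorithm~\ref{alg}, cut off after
\[
O\Big(\frac{H\log(2k)}{g\gamma^2}\Big)\quad\text{energy queries,}
\]
solves the problem to angle $\phi$. The proof is in Appendix~\ref{app:upper}.
\end{theorem}

The ansatz enters the bound of \cite{qhk} through its number of parameters and the unit norm of its partial derivatives.
Accordingly, call $\mathcal V$ an \emph{$m$-parameter ansatz} if it is the image of a smooth map $\psi$ from $[0,2\pi]^m$ to unit vectors with $\|\partial\psi/\partial\theta_l\|\le1$ for all $l$.

\begin{corollary}[Parameterized ansatzes]\label{cor:param}
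Let $g\le c/k$, $\gamma\le1/\sqrt2$, $\phi\le\pi/6$, $m\ge C/(g\gamma\phi)$ and $p\ge m^C$.
In the worst case over warm starts and $m$-parameter ansatzes, solving the problem to angle $\phi$ takes
$\Theta\big(m\log m\cdot\log(2k)/(g\gamma^2)\big)$ queries of either kind.
\end{corollary}

The hard ansatz in the corollary is a general smooth map.
Appendix~\ref{app:param} gives the proof and also shows that the bound of Theorem~\ref{thm:lower} holds for states prepared by explicit circuits with $H\operatorname{polylog}(H/(g\gamma))$ gates.

Our last result concerns inaccurate parents.

\begin{theorem}[An inexpressible parent]\label{thm:parent}
Let $0<g\le10^{-3}$ and $p\ge C$.
There are warm starts $u_1,u_2$ and a set $\mathcal V\subset\R^p$ with $|\mathcal V|\le p^5$ with the following property.
Consider the Hamiltonians that satisfy Assumptions~\ref{A1} and~\ref{A2} with $k=2$ and $\gamma=2/3$, have $v_2\in\mathcal V$, and have $v_1$ within angle $11\sqrt g$ of a state in $\mathcal V$.
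Every randomized algorithm that, for all of them, finds $v_2$ to angle $\pi/6$ with probability at least $2/3$ makes at least $cp^{1/3}$ linear queries.
The proof is in Appendix~\ref{app:parent}.
\end{theorem}

For constant $g$, Theorem~\ref{thm:upper} would give $O(q)$ queries if $v_1$ were also in $\mathcal V$.
Theorem~\ref{thm:parent} gives $\Omega(2^{q/3})$.

\textit{Proof sketch of Theorems~\ref{thm:lower} and~\ref{thm:upper}.}
For the lower bound we take a direct sum of $k$ blocks \eqref{eq:block}, where block $j$ has gap of order $jg$.
A query may mix the blocks, so we measure the share of the query space that lies in each block.
The shares add up to at most the number of queries.
Lemma~\ref{lem:one} shows that block $j$ needs a share of order $H/(jg\gamma^2)$, and the harmonic sum gives $\log(2k)$.
A difficulty is that $Bv=0$ makes the noise singular in directions that depend on the hidden vector.
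We handle this by defining the shares through the true noise covariance.

For the upper bound, each round chooses a state at which the candidates' predictions of the residual cancel.
It then measures the sign of one random component of the true residual.
For a state at height $\Gamma$ above $\lambda_{k+1}$, the correct model's prediction has correlation $\Omega(\sqrt\Gamma)$ with the residual, so the round gains $\Omega(\Gamma)$ nats (Lemma~\ref{lem:refine}).
When $k'$ states are missing, the models have entropy $O(k'H)$, but half of these states lie at height $\Omega(k'g)$.
Finding half of them therefore takes $O(H/g)$ rounds, whatever the value of $k'$.
There are $O(\log(2k))$ such phases.
The errors of earlier vectors enter only at second order (Lemma~\ref{lem:lock}), so they do not compound.

\section{Discussion}

\textbf{Consequences for Quantum EigenGame.}
With parameter shifts or finite differences, one iteration of the algorithm of \cite{qhk} uses $O(mk)$ linear queries.
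In the range of Corollary~\ref{cor:param}, any method with this cost per iteration needs $\Omega(\log m\cdot\log(2k)/(kg\gamma^2))$ iterations in the worst case.
For fixed $k$, no choice of penalty, momentum or preconditioner can give a dimension-free $O(g^{-1/2})$ iteration bound under Assumptions~\ref{A1}--\ref{A3} alone.
In the other direction, the factorial and the product of gaps in \eqref{eq:source} are not forced by a lack of information.

\textbf{Scope.}
The lower bounds concern black-box Hamiltonians.
They do not cover algorithms that use a known local description of $M$, measure $M^2$, or evolve coherently under $M$.
The upper bound relies on exact answers and says nothing about running time or the number of shots.
Its use of probe states outside the ansatz is unavoidable.
Indeed, let $\mathcal V=\{(e_0+e_j)/\sqrt2:1\le j<p\}$ and $M=vv^\dagger$ with $v\in\mathcal V$.
Every matrix element between ansatz states other than $v$ equals $1/4$, so finding $v$ from matrix elements between ansatz states takes $\Omega(p)$ queries.

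\section{Conclusions}

In the parameter range of Theorem~\ref{thm:lower}, calculating $k$ eigenstates to angle $\pi/6$ from an expressive ansatz and warm starts takes $\Theta(H\log(2k)/(g\gamma^2))$ exact queries in the worst case.
The dependence on $k$ is far milder than in \eqref{eq:source}, while the dependence on $1/g$ cannot be made sublinear.
Expressiveness is needed for the parents as well as for the target.

\textbf{Future work.}
Theorem~\ref{thm:upper} tolerates parents at distance $\delta$ from the net, while Theorem~\ref{thm:parent} rules out distance $11\sqrt g$.
We have not located the threshold between these scales.
It would also be useful to know for which ansatzes the optimal query count can be reached in polynomial time.

\appendix

\section{Analysis of a single block}\label{app:block}

Throughout this appendix, $0<\gamma\le1/\sqrt2$, $0<\beta\le1$ and $0\le\alpha\le3\beta^2$.
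Let $\mathcal G$ be the event
\[
\|G\|\le2\sqrt n,\qquad n/2\le\|P\xi\|^2\le2n .
\]
Since $\E\lambda_{\max}(G)\le\sqrt{2n}$, Gaussian concentration gives $\Prob(\mathcal G)\ge1-Ce^{-cn}$.

\begin{lemma}[Spectrum]\label{lem:spec}
We have $Bv=0$. On $\mathcal G$ we have $\|B\|\le8$, and if $\alpha=3\beta^2$ then $B\succeq\beta^2I$ on $v^\perp$.
\end{lemma}

\textit{Proof.}
The vectors $v,\bar v$ and the range of $P$ are mutually orthogonal and span the space.
On $\mathcal G$, the last term of \eqref{eq:block} has spectrum in $[2,6]$ on the range of $P$, and the middle term has norm at most $\sqrt2\beta$.
Hence $\|B\|\le6+\sqrt2$.
For $\alpha=3\beta^2$ and $y$ in the range of $P$,
\[
(t\bar v+y)^\top B(t\bar v+y)\ge3\beta^2t^2-2\sqrt2\beta|t|\|y\|+2\|y\|^2\ge\beta^2t^2+\|y\|^2 ,
\]
which proves the last claim. \qed

Let $\mathcal E$ be the Euclidean space of pairs $(a,A)$ with $a\in\R^n$ and $A$ a real symmetric $n\times n$ matrix.
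Then $\Xi=(\xi,G)$ is a standard Gaussian element of $\mathcal E$.
Put $\kappa=\alpha\gamma/\beta$.

\begin{lemma}[Gaussian form]\label{lem:form}
The matrix $B$ is an affine function, not depending on $x$, of an element $Z=\mu_x+(I+E_x)^\top\Xi$ of $\mathcal E$.
The vector $\mu_x$ and the linear map $E_x$ satisfy
\begin{align}
\langle(a,A),\mu_x\rangle^2&\le2\kappa^2n(a^\top x)^2+32n(x^\top Ax)^2,\label{eq:mean}\\
\|E_x(a,A)\|^2&\le(a^\top x)^2+6\|Ax\|^2.\label{eq:cov}
\end{align}
\end{lemma}

\textit{Proof.}
The $e_0e_0$ entry of $B$ is $\alpha\bar\gamma^2$.
The rest of its $e_0$ column is $\beta\bar\gamma\tilde\xi/\sqrt n$, and its $n\times n$ block is $4I+\tilde G/\sqrt n$, where
\[
\tilde\xi=P\xi-\kappa\sqrt n\,x,\qquad
\tilde G=PGP-\beta\gamma(x\xi^\top P+P\xi x^\top)+\sqrt n(\alpha\gamma^2-4)xx^\top .
\]
Take $Z=(\tilde\xi,\tilde G)$. Then
\[
\mu_x=\sqrt n\big(-\kappa x,\ (\alpha\gamma^2-4)xx^\top\big),\qquad
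E_x(a,A)=\big(-(a^\top x)x-2\beta\gamma PAx,\ PAP-A\big).
\]
The bounds follow from $|\alpha\gamma^2-4|\le4$ and $\|PAP-A\|_F^2=2\|PAx\|^2+(x^\top Ax)^2\le2\|Ax\|^2$. \qed

We next construct a small set of hidden vectors, almost all of which are poorly aligned with any fixed collection of queries.

\begin{lemma}[Hidden vectors]\label{lem:code}
There is an absolute constant $C_1$ such that, for all integers $n,h\ge1$, there is a multiset $\mathcal X\subset\{\pm n^{-1/2}\}^n$ of size at most $C_1n^4e^{2h}$ with the following property.
Let $b\ge h$ and $y\in\C^n$ with $\|y\|\le1$.
Let $(a_t,A_t)$ be a finite family in $\mathcal E$ with
\[
\sum_t\|(a_t,A_t)\|^2\le2b,\qquad \sum_t\langle(a_t,A_t),Z\rangle^2\le\|Z\|^2\quad\text{for all }Z\in\mathcal E .
\]
Then a uniformly random $x\in\mathcal X$ satisfies, with probability at least $1-8e^{-h}$,
\begin{equation}\label{eq:spread}
\begin{aligned}
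n\sum_t(a_t^\top x)^2&\le C_1b, &\qquad n\sum_t\|A_tx\|^2&\le C_1hb,\\
n\sum_t(x^\top A_tx)^2&\le2+C_1h^2b/n, & n|y^\dagger x|^2&\le C_1h .
\end{aligned}
\end{equation}
The same conclusion holds if the signs of $x$ are unbiased and $4h$-wise independent.
\end{lemma}

\textit{Proof.}
First let the signs be independent.
Hypercontractivity \cite[Chapter~9]{odonnell} states that a real polynomial $f$ of degree at most $d$ in independent signs satisfies $\|f\|_{L^{2h}}^2\le(2h-1)^d\,\E f^2$.
By Minkowski's inequality, a family of such polynomials satisfies
\begin{equation}\label{eq:hyper}
\Big\|\sum_lf_l^2\Big\|_{L^h}\le(2h)^d\,\E\sum_lf_l^2 .
\end{equation}
With $d=1$, this bounds the $L^h$ norms of $n\sum_t\|A_tx\|^2$ and $n|y^\dagger x|^2$ by $4hb$ and $2h$.

Write $x^\top A_tx=\tr(A_t)/n+f_t(x)$.
The hypothesis with $Z=(0,I)$ gives $\sum_t(\tr(A_t)/n)^2\le1/n$.
So $n\sum_t(x^\top A_tx)^2\le2+2n\sum_tf_t^2$.
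Since $\E\sum_tf_t^2\le2\sum_t\|A_t\|_F^2/n^2\le4b/n^2$, inequality \eqref{eq:hyper} bounds the $L^h$ norm of $2n\sum_tf_t^2$ by $32h^2b/n$.

The matrix $\mathcal A$ with rows $a_t^\top$ has $\|\mathcal A\|\le1$ and $\|\mathcal A\|_F^2\le2b$.
By Jensen's inequality, the $L^{2h}$ norm of $\|\mathcal A\sqrt nx\|$ is at most $\sqrt{\pi/2}$ times the same norm with a standard Gaussian vector in place of $\sqrt nx$.
By Gaussian concentration, it is at most $C(\sqrt b+\sqrt h)\le2C\sqrt b$.

A nonnegative random variable exceeds $e$ times its $L^h$ norm with probability at most $e^{-h}$.
So each inequality in \eqref{eq:spread} fails with probability at most $e^{-h}$.
Only moments of degree at most $4h$ in $x$ were used, which proves the last sentence of the lemma.

Each failure event is a set $\{f>0\}$ for a polynomial $f$ of degree at most $4$.
These sets have VC dimension at most $(n+1)^4$.
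For any distribution and any class of VC dimension $D$, there is a multiset of $O(D/\varepsilon^2)$ points whose empirical measure is within $\varepsilon$ of the distribution on every set in the class \cite{lls}.
Take $\varepsilon=e^{-h}$. \qed

The next lemma is the core of both lower bounds.
It allows each query to include extra Gaussian coordinates, which will represent the other blocks.
Let $\mathcal H=\mathcal E\oplus\mathcal E'$ be a Euclidean space, and let $\Pi_{\mathcal E}$ be the projector onto $\mathcal E$.
Extend $\mu_x$ and $E_x$ by zero on $\mathcal E'$.
Let $\Xi$ now be standard Gaussian in $\mathcal H$, and let $x$ be independent of $\Xi$ and distributed as in Lemma~\ref{lem:code}.

\begin{lemma}[Cost of one block]\label{lem:one}
There is an absolute constant $C_2$ such that the following holds whenever
\[
T\ge1,\qquad b\ge h\ge C_2,\qquad \kappa^2b\le h/C_2,\qquad n\ge C_2h^2bT^2 .
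\]
Suppose that a deterministic algorithm makes at most $T$ adaptive queries $\langle f_t,Z\rangle$ to $Z=\mu_x+(I+E_x)^\top\Xi$, and returns $y\in\C^n$ with $\|y\|\le1$.
Let $\Pi$ be the projector onto the span of the vectors $(I+E_x)f_t$, and let $L=\tr(\Pi\,\Pi_{\mathcal E})$.
Then, with probability at least $0.9$,
\[
L\ge b/3\qquad\text{or}\qquad|y^\dagger x|\le0.1 .
\]
\end{lemma}

\textit{Proof.}
Skip the queries that lie in the span of earlier ones, and orthonormalize the others to $o_1,o_2,\dots$.
Let $t_*$ be the first $t$ with $\sum_{l\le t}\|\Pi_{\mathcal E}o_l\|^2\ge b$; in this case we say that the budget is reached.
If there is no such $t$, let $t_*$ be the number of queries.
The transcript $\mathbf t=(\langle o_t,Z\rangle)_{t\le t_*}$ determines the matrix $O=[o_1,\dots,o_{t_*}]$.
It also determines the vector $y'$ that equals $0$ if the budget is reached and $y$ otherwise.
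Call $(x,\mathbf t)$ \emph{good} if
\[
\|O^\top\mu_x\|^2\le h/100,\qquad\|E_xO\|_F\le10^{-6}/T,\qquad|(y')^\dagger x|\le0.1 .
\]
We compare three laws of $(x,\mathbf t)$.
Under $\Prob_0$ the algorithm is run on $Z=\Xi$.
Under $\Prob_1$ it is run on $Z=\mu_x+\Xi$.
The law in the statement is $\Prob_2$.

\emph{Step 1.}
Under $\Prob_0$ the transcript is independent of $x$.
The family $(\Pi_{\mathcal E}o_t)_{t\le t_*}$ satisfies the hypotheses of Lemma~\ref{lem:code}, by Bessel's inequality and because $b+1\le2b$.
When \eqref{eq:spread} holds for this family and $y'$, inequalities \eqref{eq:mean} and \eqref{eq:cov} give
\[
\|O^\top\mu_x\|^2\le2C_1\kappa^2b+64+32C_1h^2b/n,\qquad\|E_xO\|_F^2\le7C_1hb/n .
\]
Also $|(y')^\dagger x|^2\le C_1h/n$.
For large $C_2$ the pair is then good.
Hence $\Prob_0(\text{bad})\le8e^{-h}$.

\emph{Step 2.}
Cut the transcript just before the answer to the first query $o_t$, if any, for which $\sum_{l\le t}\langle o_l,\mu_x\rangle^2>h/100$.
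The cut transcript and $x$ determine whether the pair is good.
Given $x$ and the earlier answers, the answer to $o_t$ has law $N(0,1)$ under $\Prob_0$ and $N(\langle o_t,\mu_x\rangle,1)$ under $\Prob_1$.
By the chain rule, the relative entropy of $\Prob_1$ with respect to $\Prob_0$, restricted to $x$ and the cut transcript, is at most $h/200$.
Data processing gives
\[
\Prob_1(\text{bad})\le\frac{h/200+\log2}{h-\log8}\le0.01 .
\]

\emph{Step 3.}
Fix $x$.
Under each law, the conditional distribution of an answer given the earlier ones is the same as if the realized queries had been fixed in advance.
So the density of $\Prob_1$ at $\mathbf t$ equals that of $N(O^\top\mu_x,I)$.
The density of $\Prob_2$ at $\mathbf t$ equals that of $N(O^\top\mu_x,S)$ wherever $S$ is nonsingular, where
\[
S=\tilde O^\top\tilde O,\qquad\tilde O=(I+E_x)O .
\]
On good pairs, $\|S-I\|\le3\cdot10^{-6}/T$.
Under $\Prob_1$ we have $\E\|\mathbf t-O^\top\mu_x\|^2\le T$, so $\|\mathbf t-O^\top\mu_x\|^2\le100T$ with probability at least $0.99$.
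On good pairs with this property, the logarithm of the ratio of the $\Prob_2$ density to the $\Prob_1$ density is at least
\[
-\tfrac12\log\det S-50T\|S^{-1}-I\|\ge\log0.99 .
\]
Therefore $\Prob_2(\text{good})\ge0.99\cdot0.98>0.9$.

\emph{Step 4.}
Consider a good pair.
If the budget is not reached, then $|y^\dagger x|\le0.1$.
Suppose that it is reached.
The columns of $\tilde O$ lie in the range of $\Pi$, and $\|\tilde O\|\le1.1$.
So $\Pi\succeq\tilde O\tilde O^\top/1.21$, and
\[
L\ge\|\Pi_{\mathcal E}\tilde O\|_F^2/1.21\ge(\sqrt b-0.1)^2/1.21\ge b/3 .
\]
This completes the proof. \qed

\section{Proof of the main lower bound theorem}\label{app:lower}

\textit{Proof of Theorem~\ref{thm:lower}.}
Let $h=\lfloor H/4\rfloor$. For $1\le j\le k$, set
\[
\beta_j^2=16jg,\qquad\alpha_j=3\beta_j^2,\qquad\kappa_j^2=144jg\gamma^2,\qquad b_j=\frac h{C_2\kappa_j^2}.
\]
For small $c$ and large $C$, the hypotheses give $\beta_j\le1$ and $b_j\ge h\ge C_2$.
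Let $T_0=\sum_jb_j$ and $n=\lceil C_2h^2b_1T_0^2\rceil$.
Then $k(n+1)\le(H/(g\gamma))^{O(1)}$.

Draw $k$ independent blocks $B_j$ with parameters $\alpha_j,\beta_j$ and hidden vectors $x_j\in\mathcal X$.
Define
\[
M=\bigoplus_{j=1}^k\Big[\big(\tfrac12+jg\big)I-\tfrac1{16}B_j\Big],
\]
padded with zeros to dimension $p$.
With probability at least $0.99$, the event $\mathcal G$ holds in every block.
Lemma~\ref{lem:spec} then shows that $0\preceq M\preceq I$, that the top $k$ eigenvalues are $\frac12+kg,\dots,\frac12+g$, and that all others are at most $\frac12$.
The top eigenvector of each block is its vector $v$, and we take the vector $e_0$ of that block as the warm start.
Let $\mathcal V$ consist of the vectors $v$ for all blocks and all $x\in\mathcal X$.
Then
\[
|\mathcal V|\le C_1kn^4e^{H/2}\le e^H,
\]
because $H\ge C\log\frac1{g\gamma}$.
So Assumptions~\ref{A1}--\ref{A3} hold with probability at least $0.99$.

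Suppose that an algorithm solves the problem to angle $\pi/6$ with at most $T$ queries.
We may assume $1\le T\le T_0$.
By averaging, fix its random seed so that it succeeds on our random $M$ with probability at least $0.6$.
Let $y_j$ be the part of the output $\hat v_{k+1-j}$ that lies in the $\R^n$ coordinates of block $j$.
On success,
\begin{equation}\label{eq:success}
|y_j^\dagger x_j|\ge\cos(\pi/6)-\gamma>0.1 .
\end{equation}

By Lemma~\ref{lem:form}, the $t$-th answer is a known constant plus $\sum_j\langle f_t^{(j)},Z_j\rangle$ for some $f_t^{(j)}\in\mathcal E$.
Let $\Pi$ be the projector in $\mathcal E^k$ onto the span of the vectors
\[
\big((I+E_{x_1})f_t^{(1)},\dots,(I+E_{x_k})f_t^{(k)}\big),\qquad t\le T,
\]
where $E_{x_j}$ uses the parameters of block $j$.
Let $L_j$ be the trace of the $j$-th diagonal block of $\Pi$.
Then $\sum_jL_j\le T$.

Fix $j$ and condition on $x_l$ for all $l\ne j$.
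For such $l$, the term $\langle f_t^{(l)},Z_l\rangle$ is a known constant plus $\langle(I+E_{x_l})f_t^{(l)},\Xi_l\rangle$.
The algorithm is thus of the kind considered in Lemma~\ref{lem:one}, with $\mathcal E'=\mathcal E^{k-1}$ and $L=L_j$.
The lemma and \eqref{eq:success} give $\Prob(L_j\ge b_j/3)\ge0.6-0.1$.
Hence
\[
T\ge\sum_{j=1}^k\E L_j\ge\frac16\sum_{j=1}^kb_j=\frac h{864\,C_2\,g\gamma^2}\sum_{j=1}^k\frac1j ,
\]
which is $\Omega(H\log(2k)/(g\gamma^2))$. \qed

\section{Convergence analysis of the two routines}\label{app:routines}

Both routines act on a Hermitian matrix $0\preceq N\preceq I$ that is available through energy queries.
Write $a\cdot b=\operatorname{Re}(a^\dagger b)$.
In each round, $\xi$ is a fresh standard Gaussian vector for this real inner product.
By polarization, $\xi\cdot Nx$ costs two energy queries.
For a vector $r$, put $\hat r=r/\|r\|$, with $\hat r=0$ if $r=0$, and let $\sgn(0)=0$.
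Let $c_0=\sqrt{2/\pi}$.

\begin{lemma}[Sign measurements]\label{lem:sign}
For fixed $r,d$, the variable $X=\sgn(\xi\cdot r)\,(\xi\cdot d)$ satisfies $\E X=c_0\,\hat r\cdot d$ and
$\E e^{tX}\le\exp(tc_0\,\hat r\cdot d+t^2\|d\|^2/2)$ for all real $t$.
\end{lemma}

\textit{Proof.}
The case $r=0$ is trivial.
Otherwise $X$ has the law of $(\hat r\cdot d)|G_1|+(\|d\|^2-(\hat r\cdot d)^2)^{1/2}G_2$, for independent standard Gaussians $G_1,G_2$.
This is a $\|d\|$-Lipschitz function of $(G_1,G_2)$, so Gaussian concentration applies. \qed

\textbf{The routine} $\textsc{Climb}(N,u,\mathcal Y,\Delta)$.
Here $\mathcal Y$ is a list of at most $e^H$ vectors of norm at most $1$, $\|u\|\le1$, and $0<\Delta\le1$.
Let $\eta=\sqrt\Delta/10$.
Keep the $y\in\mathcal Y$ with $|u^\dagger y|^2\ge\gamma^2/8$, and give each of them weight $w_y=1$.
If none is kept, return any unit vector.
Otherwise repeat the following $t_0=\lceil16(H+2\log(100k))/(\eta^2\gamma^2)\rceil$ times.
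\begin{enumerate}[leftmargin=*]
\item Let $x$ be a top unit eigenvector of $\sum_yw_yyy^\dagger$, and query $\rho=x^\dagger Nx$.
\item Put $r=(N-\rho)x$, $c_y=|y^\dagger x|^2$ and $d_y=(yy^\dagger-c_y)x$. Query $\xi\cdot r$.
\item Multiply each $w_y$ by $\exp\big(\eta\sgn(\xi\cdot r)(\xi\cdot d_y)-4\eta^2c_y\big)$.
\end{enumerate}
Return the $x$ with the largest $\rho$.

\begin{lemma}[Climbing]\label{lem:climb}
Let $(\lambda,v)$ be a top eigenpair of $N$.
Suppose that $|u^\dagger v|\ge\gamma/2$, and that some $y_*\in\mathcal Y$ has $\|y_*y_*^\dagger-vv^\dagger\|\le\varepsilon\le\gamma^2\sqrt\Delta/400$.
With probability at least $1-1/(100k)$, the output satisfies $x^\dagger Nx\ge\lambda-\Delta$.
\end{lemma}

\textit{Proof.}
The vector $y_*$ is kept, since $|u^\dagger y_*|^2\ge\gamma^2/4-\varepsilon$.
Let $W=\sum_yw_y$.
Because $x$ is a top eigenvector,
\[
\sum_yw_yd_y=0,\qquad\sum_yw_yc_y\ge\sum_yw_y|u^\dagger y|^2\ge\gamma^2W/8 .
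\]
Also $\|d_y\|^2\le c_y\le1$.
Put $A_y=\eta c_0\,\hat r\cdot d_y$, so that $A_y^2\le\eta^2c_y$.
By Lemma~\ref{lem:sign}, the expected multiplier of $w_y$ is at most $\exp(A_y-3.5\eta^2c_y)$.
Using $e^t\le1+t+t^2$ for $t\le1$, and $\eta\le0.1$, this is at most
\[
1+A_y-3.5\eta^2c_y+2\eta^2c_y+24.5\eta^4c_y^2\le1+A_y-\eta^2c_y .
\]
Summing over $y$ and iterating, the final total weight satisfies $\E W\le\exp(H-t_0\eta^2\gamma^2/8)$.

Now consider a round with $\rho<\lambda-\Delta$.
We have $\|r\|^2\le x^\dagger(\lambda-N)^2x\le\lambda-\rho$.
Since $r\perp x$,
\[
r\cdot d_{y_*}=r\cdot y_*y_*^\dagger x\ge(\lambda-\rho)|v^\dagger x|^2-\varepsilon\|r\| .
\]
Hence $\hat r\cdot d_{y_*}\ge\sqrt\Delta\,c_{y_*}-2\varepsilon$.
This also holds if $r=0$, because then $v^\dagger x=0$.
By Lemma~\ref{lem:sign}, the expected multiplier of $1/w_{y_*}$ is at most
\[
\exp\big(-\eta c_0\sqrt\Delta\,c_{y_*}+2\eta\varepsilon+4.5\eta^2c_{y_*}\big)\le\exp(2\eta\varepsilon)\le\exp(\eta^2\gamma^2/16).
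\]
Let $\mathcal B$ be the event that $\rho<\lambda-\Delta$ in every round.
In each round, $\rho$ is determined before $\xi$ is drawn.
So the final weight satisfies $\E[1_{\mathcal B}/w_{y_*}]\le\exp(t_0\eta^2\gamma^2/16)$.
Since $W\ge w_{y_*}$, the Cauchy--Schwarz inequality gives
\[
\Prob(\mathcal B)\le\E\Big[1_{\mathcal B}\sqrt{W/w_{y_*}}\Big]\le\exp\big(H/2-t_0\eta^2\gamma^2/32\big)\le\frac1{100k},
\]
as claimed. \qed

\textbf{One round of} \textsc{Refine}.
We are given $a\in[0,1]$, $\Gamma\in(0,1]$, $\tau>0$ and a unit vector $x_0$.
We are also given finitely many positive semidefinite matrices $F_Y$ with weights $w_Y>0$ and $x_0^\dagger F_Yx_0\ge\Gamma/4$.
For a density matrix $\sigma$ and a number $\zeta$, define
\[
D_Y^2=\tr\big(\sigma(F_Y-\zeta)^2\big),\qquad\omega_Y=(\tau^2+D_Y^2)^{-1/2},\qquad
\bar F=\frac{\sum_Yw_Y\omega_YF_Y}{\sum_Yw_Y\omega_Y}.
\]
Consider the correspondence that sends $(\sigma,\zeta)$ to all pairs $(\sigma',\lambda_{\max}(\bar F))$ with $\sigma'$ supported on the top eigenspace of $\bar F$.
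It maps the compact convex set of pairs with $0\le\zeta\le\max_Y\|F_Y\|$ into itself.
It has a closed graph and nonempty convex values, so it has a fixed point by Kakutani's theorem.
With $\eta=\sqrt\Gamma/35$, the round is as follows.
\begin{enumerate}[leftmargin=*]
\item Take the lexicographically first fixed point $(\sigma,\zeta)$. Write $\sigma=\sum_l\sigma_lf_lf_l^\dagger$ with orthonormal $f_l$, and draw $x=\sum_l\pm\sqrt{\sigma_l}f_l$ with independent uniform signs.
\item Put $z=a+\zeta$, $r=(N-z)x$ and $d_Y=\omega_Y(F_Y-\zeta)x$. Query $\xi\cdot r$.
\item Multiply each $w_Y$ by $e^{\eta X_Y}$, where $X_Y=\sgn(\xi\cdot r)(\xi\cdot d_Y)$.
\item If $|\xi\cdot r|\le20\tau/\Gamma$, \emph{stop} with the pair $(x,z)$.
\end{enumerate}
The vector $x$ has unit norm and satisfies $\bar Fx=\zeta x$.
Also $\zeta\ge x_0^\dagger\bar Fx_0\ge\Gamma/4$.

\begin{lemma}[Refining]\label{lem:refine}
Suppose that some model $Y_*$ has $\|F_{Y_*}-(N-a)_+\|\le\varepsilon\le\tau\sqrt\Gamma/70$.
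Let $\Psi=\log(\sum_Yw_Y/w_{Y_*})$, and let $\Psi'$ be its value after the round. Then
\[
\E\Psi'\le\Psi-\eta^2+10\eta^2\,\Prob(\text{stop}).
\]
Moreover, for every $R>0$, the probability of stopping with $\|r\|>R$ is at most $20\tau/(\Gamma R)$.
\end{lemma}

\textit{Proof.}
Given $x$, the variable $\xi\cdot r$ has law $N(0,\|r\|^2)$.
This proves the last claim.

\emph{The total weight.}
Since $\bar Fx=\zeta x$, we have $\sum_Yw_Yd_Y=0$, and so $\sum_Yw_YX_Y=0$.
Khintchine's inequality in each real coordinate, followed by Minkowski's inequality, gives
\begin{equation}\label{eq:khin}
\E\|d_Y\|^{2l}\le(2l-1)!!\,(\E\|d_Y\|^2)^l,\qquad\E\|d_Y\|^2=\omega_Y^2D_Y^2\le1 .
\end{equation}
Thus $\E X_Y^{2l}\le((2l-1)!!)^2\le(2l)!$, and $\E\cosh(\eta X_Y)\le1/(1-\eta^2)$.
Since $e^t\le t+2\cosh t-1$, the expected total weight grows by a factor of at most $1+3\eta^2$.
By Jensen's inequality,
\begin{equation}\label{eq:drift}
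\E\Psi'\le\Psi+3\eta^2-\eta\,\E X_{Y_*}.
\end{equation}

\emph{The correct model.}
Let $d=((N-a)_+-\zeta)x$.
Then $d=Sr$, where $S$ is the function of $N$ that equals $1$ at eigenvalues $t\ge a$ and $\zeta/(\zeta+a-t)$ at eigenvalues $t<a$.
Since $\zeta\ge\Gamma/4$, we have $(\Gamma/5)I\preceq S\preceq I$.
Therefore $r\cdot d\ge\|d\|^2$ and $r\cdot d\ge(\Gamma/5)\|r\|^2$, which give
\begin{equation}\label{eq:corr}
\hat r\cdot d\ge\sqrt{\Gamma/5}\,\|d\|,\qquad\|r\|\le5\|d\|/\Gamma .
\end{equation}
Also $\|d_{Y_*}-\omega_{Y_*}d\|\le\varepsilon/\tau\le\eta/2$.
So $\hat r\cdot d_{Y_*}\ge\sqrt{\Gamma/5}\,\|d_{Y_*}\|-\eta$.
H\"older's inequality and \eqref{eq:khin} with $l=2$ give $\E\|d_{Y_*}\|\ge\omega_{Y_*}D_{Y_*}/\sqrt3$.
By Lemma~\ref{lem:sign},
\[
\E X_{Y_*}\ge c_0\sqrt{\Gamma/15}\;\omega_{Y_*}D_{Y_*}-\eta .
\]

If $D_{Y_*}\ge\tau$, then $\omega_{Y_*}D_{Y_*}\ge1/\sqrt2$.
So $\E X_{Y_*}\ge c_0\sqrt{\Gamma/30}-\eta\ge4\eta$, and \eqref{eq:drift} gives $\E\Psi'\le\Psi-\eta^2$.

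If $D_{Y_*}<\tau$, then \eqref{eq:drift} gives $\E\Psi'\le\Psi+4\eta^2$.
In this case $\E\|d\|\le D_{Y_*}+\varepsilon\le2\tau$, so \eqref{eq:corr} gives $\E|\xi\cdot r|\le10\tau/\Gamma$.
By Markov's inequality, $\Prob(\text{stop})\ge1/2$.
The claimed inequality holds in both cases. \qed

\section{Proof of the main upper bound theorem}\label{app:upper}

Recall the parameters \eqref{eq:params}.
We use throughout that $H\ge1$, that $k\le1/g$, and that $1/(g\gamma\phi)\le K/C_0$ with $C_0$ large.
For $j\le k$, fix $y_j\in\mathcal N$ with $\|y_jy_j^\dagger-v_jv_j^\dagger\|\le\delta$.

\begin{lemma}[Accumulation of errors]\label{lem:lock}
Let $x_1,\dots,x_s$ be orthonormal with $s\le k$, and let $Q_l$ be the projector onto $\{x_1,\dots,x_{l-1}\}^\perp$.
Suppose that
\[
\|Q_l(M-z_l)x_l\|\le K^{-12},\qquad z_l\ge\lambda_{k+1}+g/5\qquad(l\le s).
\]
Then there is an injection $\pi:\{1,\dots,s\}\to\{1,\dots,k\}$ with
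\[
|z_l-\lambda_{\pi(l)}|\le K^{-11},\qquad\sin\angle(x_l,v_{\pi(l)})\le K^{-10}.
\]
Let $J$ be its image, let $Q=Q_{s+1}$, and let $N$ be $QMQ$ restricted to the range of $Q$.
The eigenpairs of $N$ can be written, in decreasing order, as $(\lambda_j',v_j')$ for $j\notin J$, with $|\lambda_j'-\lambda_j|\le3\delta$.
For $j\le k$ with $j\notin J$,
\[
\|Qy_jy_j^\dagger Q-v_j'(v_j')^\dagger\|\le K^{-17},\qquad|u_j^\dagger v_j'|\ge\gamma/2 .
\]
For $j\in J$, we have $\|Qy_jy_j^\dagger Q\|\le2\delta$.
\end{lemma}

\textit{Proof.}
For $l'<l$ we have $|x_{l'}^\dagger Mx_l|=|x_l^\dagger Q_{l'}(M-z_{l'})x_{l'}|\le K^{-12}$.
Hence $\|(M-z_l)x_l\|\le\sqrt k\,K^{-12}\le K^{-11}$.
So some eigenvalue $\lambda_{\pi(l)}$ is within $K^{-11}$ of $z_l$, and the lower bound on $z_l$ forces $\pi(l)\le k$.
All other eigenvalues are at distance at least $g/2$ from $z_l$.
Thus $\sin\angle(x_l,v_{\pi(l)})\le2\sqrt k\,K^{-12}/g\le K^{-10}$.
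Orthogonality of the $x_l$ makes $\pi$ injective.

Let $Q_*=I-\sum_{j\in J}v_jv_j^\dagger$.
Then $\|Q-Q_*\|\le kK^{-10}\le K^{-9}=\sqrt\delta$.
For $j\in J$ this gives $\|Qv_j\|^2\le\delta$, which proves the last claim.
The map $QQ_*$ sends the range of $Q_*$ onto the range of $Q$, with singular values in $[\sqrt{1-\delta},1]$.
Its polar factor $V$ is an isometry between these ranges, and $\|V-QQ_*\|\le\delta$.
Since $Q_*$ commutes with $M$,
\[
QMQ=(QQ_*)M(QQ_*)^\dagger+Q(I-Q_*)M(I-Q_*)Q .
\]
The second term has norm at most $\delta$.
So $\|N-VMV^\dagger\|\le3\delta$ on the range of $Q$.

On that range, $VMV^\dagger$ has eigenpairs $(\lambda_j,Vv_j)$ for $j\notin J$.
Weyl's inequality gives the claim on eigenvalues.
The Davis--Kahan theorem \cite{yws} states that a perturbation of norm $\varepsilon$ rotates an eigenvector with gap $g$ by an angle whose sine is at most $2\varepsilon/g$.
So $\sin\angle(v_j',Vv_j)\le6\delta/g$ for $j\le k$ with $j\notin J$.
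Together with $\|Vv_j-Qv_j\|\le\delta$, this gives
\[
\|Qy_jy_j^\dagger Q-v_j'(v_j')^\dagger\|\le\delta+2\delta+6\delta/g\le K^{-17}.
\]
It also gives $\sin\angle(v_j',v_j)\le2K^{-9}$, and hence $|u_j^\dagger v_j'|^2\ge\gamma^2-2K^{-9}\ge\gamma^2/4$. \qed

\textit{Proof of Theorem~\ref{thm:upper}.}
An energy query to $N$ is an energy query to $M$.
We call two kinds of event a \emph{failure}.
The first is a call of \textsc{Climb} that satisfies the hypotheses of Lemma~\ref{lem:climb} but not its conclusion.
The second is a round of \textsc{Refine} that stops with $\|r\|>K^{-12}$.
If a step is undefined after a failure, the algorithm halts.

\emph{Invariants.}
We show that, before the first failure, the hypotheses of Lemma~\ref{lem:lock} hold and $\{1,\dots,i-1\}\subseteq J$ at the start of each pass through the loop.
This is true initially.
Consider a pass where it is true.
Then $i\le s+1\le k$, and
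\begin{equation}\label{eq:gammas}
\Gamma_i\ge(k-s)g>\Gamma\ge g/2 .
\end{equation}

Suppose that $i\notin J$.
Then $v_i'$ is the top eigenvector of $N$, and Lemma~\ref{lem:lock} gives the hypotheses of Lemma~\ref{lem:climb} with $\varepsilon=K^{-17}$.
Unless the call fails, $\rho\ge\lambda_i-3\delta-\Gamma_i/8\ge\lambda_i-\Gamma_i/4$.
If $i\le s$, then $z_{(i)}\le\lambda_{i+1}+K^{-11}<\lambda_i$.
So $i$ is not increased.

Suppose that $i\in J$.
Then $i\le s$ and $z_{(i)}\ge\lambda_i-K^{-11}$.
Increasing $i$ preserves the invariants.
If $i$ is not increased, then $\rho\ge\lambda_i-\Gamma_i/4-K^{-11}$.

In both cases, since $\lambda_i\ge\lambda_{k+1}+\Gamma_i$, \textsc{Refine} is run only with
\[
1\ge a=\rho-\Gamma/2\ge\lambda_{k+1}+\Gamma_i/4-K^{-11}\ge\lambda_{k+1}+g/5 .
\]
Its output is a unit vector in the range of $Q$ together with a number $z\ge a$.
Unless the stop is a failure, the invariants are preserved.
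When $s=k$, Lemma~\ref{lem:lock} shows that the sorted output is correct to angle $\phi$.

\emph{The cost of} \textsc{Climb}.
A call uses $O(H/(\Gamma_i\gamma^2))$ queries, since $\log k\le H$.
Each call is followed by an increase of $i$ or of $s$.
By \eqref{eq:gammas}, the calls of either type cost in total
\[
O\Big(\frac H{g\gamma^2}\sum_{j=1}^k\frac1j\Big)=O\Big(\frac{H\log(2k)}{g\gamma^2}\Big).
\]
There are at most $2k$ calls.
So the first failure occurs in \textsc{Climb} with probability at most $0.02$.

\emph{The cost of} \textsc{Refine}.
Fix a phase.
Let $Y_*$ list the vectors $y_j$, and the eigenvalues $\lambda_j$ rounded down to $\delta\mathbb Z$, for the $k'$ indices $j\le k$ missing from $J$ at the start of the phase.
Whenever \textsc{Refine} is run, $a>\lambda_{k+1}+3\delta$.
So only the eigenpairs $(\lambda_j',v_j')$ with $j\le k$ contribute to $(N-a)_+$.
Comparing with \eqref{eq:model} term by term, including the indices found during this phase, Lemma~\ref{lem:lock} gives
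\[
\|F_{Y_*}-(N-a)_+\|\le k(4\delta+K^{-17})\le K^{-16}\le\tau\sqrt\Gamma/70 .
\]
Also $x_0^\dagger(N-a)_+x_0\ge\rho-a=\Gamma/2$.
So $Y_*$ is not deleted, and Lemma~\ref{lem:refine} applies to every round up to and including the first failure.

The potential $\Psi$ is nonnegative, and deleting other models does not increase it.
Since $\log K\le\log C_0+2H$, its initial value is
\[
\Psi_0\le k'\big(H+\log(1+K^{18})\big)=O(k'H\log C_0).
\]
A phase contains at most $k'$ stops.
Summing the inequality of Lemma~\ref{lem:refine}, the expected number of rounds in the phase, up to the first failure, is at most
\[
\frac{\Psi_0}{\eta^2}+10k'=\frac{2450\,\Psi_0}{k'g}+10k'=O\Big(\frac{H\log C_0}g\Big).
\]
There are at most $1+\log_2k$ phases.
So the expected total number of rounds up to the first failure is at most some $T_1=O(H\log(2k)\log(C_0)/g)$.

Each round is a failure with probability at most $20\tau K^{12}/\Gamma\le40/(gK^3)$.
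So the first failure occurs in \textsc{Refine} with probability at most $40T_1/(gK^3)=O(C_0^{-3}\log C_0)\le0.01$.
Cut the algorithm off after $10T_1$ rounds, or when \textsc{Climb} exceeds the cost computed above.
By Markov's inequality, it succeeds with probability at least $1-0.02-0.01-0.1>2/3$.
Each round uses two queries and $C_0$ is absolute, so the query bound follows. \qed

\section{Parameterized ansatzes and circuits}\label{app:param}

\textit{Proof of Corollary~\ref{cor:param}.}
For the upper bound, take $H=60m\log m$.
For large $C$ we have $K\le m^3$.
Since $\|\psi(\theta)-\psi(\theta')\|\le\|\theta-\theta'\|_1$, a grid of spacing $\delta/m$ gives a $\delta$-net of size at most $(1+2\pi m^{55})^m\le e^H$.
Apply Theorem~\ref{thm:upper}.

For the lower bound, take the set $\mathcal V$ of Theorem~\ref{thm:lower} in dimension $p-1$, with $H=\frac m2\log\frac m{18}$.
Let $f\in\R^p$ be a unit vector orthogonal to $\mathcal V$.
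The balls of radius $2\pi$ around a maximal $2\pi$-separated subset of $[0,2\pi]^m$ cover the cube.
The unit ball has volume at most $(2\pi e/m)^{m/2}$, so this subset has at least $e^H$ points.
Assign a distinct point $\theta_y$ to each $y\in\mathcal V$.

Let $\chi:[0,\pi]\to[0,\pi/2]$ be smooth with $0\le\chi'\le1$, equal to $0$ near $0$ and to $\pi/2$ near $\pi$.
On the open ball of radius $\pi$ around $\theta_y$, set
\[
\psi(\theta)=\cos\big(\chi(\|\theta-\theta_y\|)\big)\,y+\sin\big(\chi(\|\theta-\theta_y\|)\big)\,f .
\]
These balls are disjoint. Set $\psi=f$ outside them.
This is an $m$-parameter ansatz that contains $\mathcal V$, so Theorem~\ref{thm:lower} applies. \qed

\textbf{Explicit circuits.}
In Appendix~\ref{app:lower}, round $n$ up to a power of two and index the coordinates by the field $\mathbb F_n$.
Draw each hidden vector as
\[
x=n^{-1/2}\sum_{z\in\mathbb F_n}(-1)^{\operatorname{Tr}f(z)}\,|z\rangle,
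\]
where $f$ is a uniformly random polynomial over $\mathbb F_n$ of degree less than $4h$, and $\operatorname{Tr}$ is the trace to $\mathbb F_2$.
The signs are unbiased and $4h$-wise independent.
By the last sentence of Lemma~\ref{lem:code}, the proof gives the same lower bound.
The phase of each monomial can be applied with $\operatorname{polylog}(n)$ gates and work qubits, by reversible repeated squaring.
Extend $M$ by zero on states whose work qubits are not all zero.
Every hard eigenstate is then prepared by a circuit with $H\operatorname{polylog}(H/(g\gamma))$ gates.
This ansatz has log-cardinality $O(H\log(H/(g\gamma)))$.

\section{Inexpressible parents}\label{app:parent}

\textit{Proof of Theorem~\ref{thm:parent}.}
Use one block \eqref{eq:block} with $n=p-1$, $\alpha=0$, $\beta^2=224g$, and
\[
v=(e_0+x)/\sqrt2,\qquad\bar v=(e_0-x)/\sqrt2 .
\]
Let $h=\lceil C_2\rceil$, and draw $x$ from the multiset $\mathcal X$ of Lemma~\ref{lem:code}.
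Let $\mathcal V$ contain $v$ and $\bar v$ for every $x\in\mathcal X$, so that $|\mathcal V|\le p^5$ for large $p$.
Put $u_1=u_2=e_0$ and $M=\frac12I-\frac1{16}B$.

Assume that $\mathcal G$ holds, and split $v^\perp$ into the span of $\bar v$ and the range of $P$.
On $v^\perp$,
\[
B=\begin{pmatrix}0&d^\top\\ d&R\end{pmatrix},\qquad2I\preceq R\preceq6I,\qquad\beta^2/2\le\|d\|^2\le2\beta^2 .
\]
Let $\nu>0$ solve $\nu=d^\top(R+\nu)^{-1}d$.
Then $\nu\le\beta^2\le1$, and hence $\nu\ge\|d\|^2/7\ge16g$.
The vector $\bar v-(R+\nu)^{-1}d$ is an eigenvector of $B$ with eigenvalue $-\nu$.
By interlacing and Lemma~\ref{lem:spec}, all other eigenvalues of $B$ on $v^\perp$ lie in $[2,8]$.

It follows that $0\preceq M\preceq I$, and that
\[
\lambda_1=\tfrac12+\tfrac\nu{16}\ge\tfrac12+g,\qquad\lambda_2=\tfrac12,\qquad\lambda_3\le\tfrac38,\qquad v_2=v .
\]
Moreover, $\tan^2\angle(v_1,\bar v)\le\|d\|^2/4\le112g$.
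So $\angle(v_1,\bar v)\le11\sqrt g$ and $|e_0^\top v_1|\ge(2+224g)^{-1/2}>2/3$.
Thus, for large $p$, the matrix $M$ belongs to the class in the theorem with probability at least $0.99$.

Suppose that an algorithm makes at most $T$ queries, where $1\le T\le cp^{1/3}$.
Fix its random seed, and apply Lemma~\ref{lem:one} with $\mathcal E'=\{0\}$, $\kappa=0$ and $b=h+4T$.
Its hypotheses hold for small $c$.
Since $L\le T<b/3$, the last $n$ coordinates $y$ of the output satisfy $|y^\dagger x|\le0.1$ with probability at least $0.9$.
As in \eqref{eq:success}, the output is then not within angle $\pi/6$ of $v_2$.
This holds for every seed, which contradicts a success probability of at least $0.99\cdot\frac23$. \qed

\end{document}
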